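# RESCALING THE INITIALIZATION: A SHORT PROOF OF THE FIRST-EMERGENCE RESPONSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smooth two-layer network initialized at scale $\epsilon$ learns its first feature after a time of order $L=\log(1/\epsilon)$. A recent theorem states that its label Jacobian then consists of a rank-one term of order $L$ and a bounded part, and that linear influence is accurate under Gaussian label noise of size $\sigma$ exactly when $\sigma L\to0$. We give a shorter proof of the whole theorem, for gradient flow and fixed-step gradient descent at once, with the original hypotheses and remainder exponents. After rescaling the initialization, training becomes a composition of maps that are exponentially close to one linear map. An elementary Lipschitz estimate shows that such compositions converge. Its hypotheses are preserved by differentiation, so it also controls the label Jacobian. No invariant-manifold construction, fixed-point theorem, or differentiated comparison estimate is needed. The noise boundary follows from one pointwise bound and dominated convergence.

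## 1 INTRODUCTION

Suppose two copies of a network start from the same tiny weights and are trained on slightly different labels. Both leave the origin exponentially fast, at slightly different rates. The difference accumulates over the long wait for the first feature, so at a common checkpoint one copy can be well ahead of the other.

Theorem 1 of *Beyond Kernel Dynamics: Label Influence at Feature Emergence* (Anonymous, 2027), which we call BKD, quantifies this effect. At phase $\tau$ of the first transition, the label Jacobian is

$$A_\epsilon=L\,\Phi'(\tau)q^\top+K(\tau)+o(1), \tag{1}$$

where $\Phi$ is a limiting prediction curve and $q$ measures how the labels move the transition. The theorem also identifies $1/L$ as the noise scale at which the linear forecast fails.

The difficulty is to control a derivative over a training time that diverges. BKD constructs a limiting orbit as a fixed point in a weighted function space and proves that it depends smoothly on the labels. It then compares the actual run with that orbit and differentiates the comparison. Gradient descent (GD) requires a second construction and a second comparison.

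We instead show that the rescaled training maps form a Cauchy family. Limits of rescaled iterates are classical (Poincaré, 1890), and in one dimension they can be obtained by telescoping (Chigansky et al., 2018). Our contribution is a form of the telescoping estimate that applies unchanged to a map paired with its derivative. One application then gives the profile, its label dependence, and the convergence rate for both algorithms.

## 2 THE TRAINING MAP AND ITS RESPONSE

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$. The training outputs and the loss are

$$F_i(\theta)=\sum_{j=1}^m a_j\phi(w_j^\top x_i),\qquad \mathcal L(\theta;y)=\frac1{2n}\|F(\theta)-y\|^2,$$

where $\phi\in C^4$, $\phi(0)=0$, and $s=\phi'(0)>0$. Put $V=-\nabla_\theta\mathcal L$. Let $G_t(\theta,y)$ denote the parameters reached from $\theta$ at time $t\in\mathbb T$. For the flow $\dot\theta=V$ we take $\mathbb T=[0,\infty)$. For the GD update $\theta\mapsto\theta+hV$, with any fixed $h>0$, we take $\mathbb T=\{0,1,2,\dots\}$. Write $F_\epsilon(t;y)=F(G_t(\epsilon\xi,y))$. The data, width, and direction $\xi$ do not depend on $\epsilon$.

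**The growth rate.** Since $F_i(\theta)=s\sum_j a_jw_j^\top x_i+O(\|\theta\|^3)$, the origin is stationary for every $y$. The matrix $M(y)=D_\theta V(0,y)$ consists of $m$ diagonal blocks

$$s\begin{pmatrix}0&g^\top\\ g&0\end{pmatrix},\qquad g=X^\top y/n.$$

It is symmetric, with eigenvalues in $\{\lambda,0,-\lambda\}$, where $\lambda(y)=s\|g\|$. Where $\lambda>0$, the corresponding spectral projectors are smooth in $y$:

$$P=\frac{M^2+\lambda M}{2\lambda^2},\qquad P_0=I-\frac{M^2}{\lambda^2},\qquad P_-=\frac{M^2-\lambda M}{2\lambda^2}.$$

As in BKD, the nominal labels satisfy $\lambda_0=\lambda(y_0)>0$ and $P(y_0)\xi\ne0$. Define

$$r=\lambda\ \ \text{(flow)},\qquad r=\log(1+h\lambda)\ \ \text{(GD)},\qquad r_0=r(y_0),\qquad q=\frac{\nabla r(y_0)}{r_0^2}. \tag{2}$$

Homogeneity gives $y_0^\top\nabla\lambda(y_0)=\lambda_0$, so $q\ne0$.

**The linearization error.** A phase $\tau$ is *admissible* if the checkpoint $t_\epsilon=L/r_0+\tau$ belongs to $\mathbb T$. Perturbed runs are observed at this same checkpoint. Let $Z\sim N(0,\Sigma)$ with $q^\top\Sigma q>0$, which includes $\Sigma=I$. For $\sigma>0$, set

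$$A_\epsilon=D_yF_\epsilon(t_\epsilon;y_0),\quad \Delta_\epsilon=F_\epsilon(t_\epsilon;y_0+\sigma Z)-F_\epsilon(t_\epsilon;y_0),\quad \mathcal E_\epsilon=\frac{\|\Delta_\epsilon-\sigma A_\epsilon Z\|_{L^2}}{\|\Delta_\epsilon\|_{L^2}},$$

with $\mathcal E_\epsilon=\infty$ if the denominator vanishes. Constants denoted by $C$ may change from line to line.

## 3 ONE LIMIT FOR BOTH ALGORITHMS

The following is Theorem 1 of BKD, including the remainder bounds and GD hypotheses given in its appendices. For GD, our $\Phi,K,q,\tau$ are its $\Phi_h,K_h,q_h,\vartheta$. Put

$$\alpha_*=1\ \ \text{(flow)},\qquad \alpha_*=1-\frac{\log\max\{1,|1-h\lambda_0|\}}{r_0}>0\ \ \text{(GD)}.$$

**Theorem 1** (First-emergence response)**.** *For either algorithm, there are a $C^1$ profile $\Phi:\mathbb R\to\mathbb R^n$ and a continuous matrix function $K$, both independent of $L$, with the following properties as $\epsilon\to0$.*

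*(i) Uniformly for bounded $z$ and bounded admissible $\tau$,*

$$F_\epsilon(L/r_0+\tau;\,y_0+z/L)-\Phi(\tau+q^\top z)\longrightarrow0. \tag{3}$$

*The same holds for the first derivatives in $z$ and, for the flow, in $\tau$.*

*(ii) For every $0<\alpha<\alpha_*$, uniformly for bounded admissible $\tau$,*

$$A_\epsilon=L\Phi'(\tau)q^\top+K(\tau)+O(\epsilon^\alpha). \tag{4}$$

*(iii) Let $\sigma\to0$, and let the admissible phases $\tau_\epsilon$ lie in a compact set $\mathcal I$. For GD, assume that $\Phi'$ has no zero on $\mathcal I$ and that, for fixed $\delta,C,c_E>0$,*

$$\begin{aligned}\|F_\epsilon(t_\epsilon;y)\|&\le C&&\text{if }\|y-y_0\|\le\delta,\\ \|F_\epsilon(t_\epsilon;y)\|&\le C(1+t_\epsilon)e^{c_Et_\epsilon}(1+\|y\|)&&\text{for all }y.\end{aligned} \tag{5}$$

*For the flow, these conditions hold automatically. Then $\Phi$ is bounded and nonconstant, hence nonaffine, and $\mathcal E_\epsilon\to0$ if and only if $\sigma L\to0$. If $\sigma L\to c\in(0,\infty)$, then*

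$$F_\epsilon(t_\epsilon;y_0+\sigma Z)-\Phi(\tau_\epsilon+cq^\top Z)\longrightarrow0\quad\text{in }L^2, \tag{6}$$

*and $\liminf\mathcal E_\epsilon>0$. If also $\tau_\epsilon$ converges, then $\mathcal E_\epsilon$ has a positive finite limit.*

**Proof mechanism.** Shrink the initial point by the factor that the unstable mode will gain during training:

$$U_t(p,y)=G_t\big(e^{-r(y)t}p,\,y\big). \tag{7}$$

The actual run is recovered from the identity

$$G_t(\epsilon\xi,y)=U_t\big(e^{r(y)t-L}\xi,\,y\big). \tag{8}$$

Appendix A shows that $U_t$ converges exponentially fast in $C^1$. Parts (i) and (ii) are then the chain rule applied to (8), and the factor $L$ comes from differentiating the exponent. Appendix B deduces (iii).

**Why one estimate controls derivatives.** At integer times, $U_t$ is a composition of maps $B+N_j$. The powers of the matrix $B$ converge, and the nonlinear terms $N_j$ are exponentially small. Pairing each map with its derivative in a label direction $\zeta$ replaces $B$ by a block matrix, whose powers are

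$$\begin{pmatrix}B&0\\ \partial_\zeta B&B\end{pmatrix}^{j}=\begin{pmatrix}B^j&0\\ \partial_\zeta(B^j)&B^j\end{pmatrix}.$$

These powers still converge, and the new nonlinear terms are still exponentially small. The differentiated problem is therefore another instance of the undifferentiated one.

**An explicit instance.** Take $F=aw$, one label $y>0$, and $\xi=(1,1)$. Under the flow, $\dot F=2F(y-F)$ and $r(y)=y$, so

$$F\big(U_t(e^\beta\xi,y)\big)=\frac{y}{1+ye^{-2\beta}-e^{-2yt}}.$$

Time now enters only through an exponentially small term. At $y_0=1$ we obtain $q=1$, $\Phi(\tau)=(1+e^{-2\tau})^{-1}$, and $K=\tau\Phi'+\Phi^2$.

## 4 RELATION TO EARLIER PROOFS AND SCOPE

The theorem is due to BKD, whose proof is the only earlier one we know. We keep its linearization at the origin and its use of loss descent. We also keep its two obstructions to linear accuracy: a bounded nonconstant profile is not affine, and a supercritical response is negligible compared with its linear forecast. Lemma 2 and Proposition 3 below replace its two orbit constructions, their regularity arguments, and its two differentiated comparisons (BKD, Appendices A.1 and C.1). Inequality (16) replaces its Gaussian truncation and tail estimates.

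The limit of (7) is a Poincaré function (Poincaré, 1890). Related parametrizations of invariant manifolds, with their dependence on parameters, are studied by Cabré et al. (2003a;b) and, for analytic maps, by Hubbard (2005). The closest arguments to ours come from population dynamics. Chigansky et al. (2018, §3.2) telescope the scalar iterates $f^k(x/b^k)$ by splitting off the first step, as we do in (12). Bauman et al. (2023, Lemmas 9 and 13) bound the scalar increments using a convergent product of Lipschitz constants, and treat the state derivative by a separate argument. Baker et al. (2020) use such a limit for two interacting populations.

In learning theory, Li et al. (2021, Theorem 5.3) obtain a limiting escape trajectory for flows with a simple leading eigenvalue, without parameter derivatives. Here that eigenvalue has multiplicity $m$, and its label dependence is the object of study. Pairing a map with its derivative is a standard device in smooth-dependence and stable-manifold proofs (for example, Hirsch & Pugh, 1970). None of the results in this section is assumed in our proof.

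## 5 DISCUSSION

After rescaling, the divergent part of the label response is confined to the scalar exponent in (8). The remaining map converges together with its derivative. Its amplitude argument is continuous even when time is discrete, so the real-phase GD profile needs no separate construction.

We establish the first-order regularity that Theorem 1 asserts. BKD also derives second-derivative estimates and uses them for its separate results on forecasting and retiming. Those results are outside the theorem, and we do not reprove them.

## REPRODUCIBILITY STATEMENT

Appendices A and B contain the complete proof. Beyond calculus and dominated convergence, we use one textbook fact. An ODE whose vector field is $C^3$ in state and parameters has unique maximal solutions, which are jointly $C^3$ in time, initial state, and parameters, and which continue as long as they stay bounded (Hartman, 2002, Chapters II and V).

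## AI USE STATEMENT

This paper was written by an AI system. The proof has not been machine-checked.

## A PROOF OF THE DETERMINISTIC RESPONSE

### A.1 AN ESTIMATE FOR LONG COMPOSITIONS

The first lemma concerns arbitrary maps of a Euclidean space. It says that a long composition is sensitive, up to an exponentially small error, to only one component of its input.

**Lemma 2** (Long compositions)**.** *Let $0<\rho<1$ and $b>0$. Suppose that, for all $j\ge0$, the matrices $B,P$ satisfy $\|B^j-P\|\le b\rho^j$, and the map $N_j$ vanishes at zero and is $b\rho^j$-Lipschitz on the closed unit ball. Put $T_k=(B+N_0)\circ\cdots\circ(B+N_{k-1})$. There are $\eta,C>0$, depending only on $b$ and $\rho$, such that*

$$\|T_k(p')-T_k(p)\|\le C\big\{\|P(p'-p)\|+(k+1)\rho^k\big\}\qquad\text{for }\|p\|,\|p'\|\le\eta. \tag{9}$$

*Proof.* The case $j=0$ gives $\|P\|\le1+b$, so $\|B^j\|\le1+2b$ for all $j$. The norm $|p|=\sup_{j\ge0}\|B^jp\|$ therefore satisfies $\|p\|\le|p|\le(1+2b)\|p\|$ and $|Bp|\le|p|$. Work in this norm, enlarging $b$ so that the hypotheses still hold. Let $\Lambda=\prod_{j\ge0}(1+b\rho^j)<\infty$.

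Set $p_k=p$ and $p_j=(B+N_j)(p_{j+1})$, so that $p_0=T_k(p)$, and define $p'_j$ likewise. Step $j$ multiplies the norm by at most $1+b\rho^j$. Both sequences thus stay in the unit ball when $|p|,|p'|\le1/\Lambda$.

Compare their difference with its linear approximation $d_j=B^{k-j}(p'-p)$. The error $e_j=|p'_j-p_j-d_j|$ satisfies

$$e_k=0,\qquad e_j\le e_{j+1}+b\rho^j\big(e_{j+1}+|d_{j+1}|\big).$$

Hence $|p'_0-p_0|\le|d_0|+\Lambda b\sum_{j<k}\rho^j|d_{j+1}|$. Substituting $|d_j|\le|P(p'-p)|+2b\rho^{k-j}$ gives (9). □

### A.2 CONVERGENCE OF THE RESCALED MAP

The flow exists for all $t\ge0$, because $\|\theta(t)-\theta(0)\|^2\le t\int_0^t\|\dot\theta\|^2\le t\mathcal L(\theta(0);y)$. Since $V$ is $C^3$, so is $G_t$ for either algorithm, with derivatives locally bounded in $(t,\theta,y)$. Its derivative at the origin is $e^{tM}$ or $(I+hM)^t$. Thus $U_t(0,y)=0$ and

$$B_t(y):=D_pU_t(0,y)=P+e^{-rt}P_0+\gamma^tP_-, \tag{10}$$

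where $\gamma=e^{-2\lambda}$ for the flow and $\gamma=(1-h\lambda)/(1+h\lambda)$ for GD. In both cases,

$$\rho_0:=\max\{e^{-r_0},|\gamma(y_0)|\}=e^{-\alpha_*r_0}<1.$$

**Proposition 3** (Rescaled limit)**.** *For each $\rho\in(\rho_0,1)$, there are a closed ball $Y$ centered at $y_0$ and a $C^1$ map $U$ such that, for every $R>0$,*

$$\|U_t-U\|_{C^1(\{\|p\|\le R\}\times Y)}=O\big((1+t)\rho^t\big)\qquad(t\to\infty\text{ in }\mathbb T).$$

*Proof.* Choose $Y$ on which $\max\{e^{-r},|\gamma|\}<\rho$. The strict inequality absorbs polynomial factors, so (10) gives

$$\|B_k-P\|_{C^1(Y)}\le C\rho^k,\qquad B_k=B_1^k,\qquad PB_u=P. \tag{11}$$

Here and below, $k\ge0$ is an integer, $u\in\mathbb T\cap[0,1]$, and maps are composed in $p$ at a common $y$.

**Splitting off one step.** Write $e^{rk}U_u(e^{-rk}p,y)=B_up+N_{k,u}(p,y)$. The identity $G_{k+u}=G_k\circ G_u$ becomes

$$U_{k+u}=U_k\circ(B_u+N_{k,u}),\qquad\text{so}\qquad U_k=(B_1+N_{0,1})\circ\cdots\circ(B_1+N_{k-1,1}). \tag{12}$$

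We have $N_{k,u}(0,y)=0$ and $D_pN_{k,u}(p,y)=Q_u(e^{-rk}p,y)$, where $Q_u=D_pU_u-B_u$. On $\{\|p\|\le1\}\times Y$, the map $Q_u$ is bounded in $C^2$ uniformly in $u$. It vanishes at $p=0$ for every $y$, so both $Q_u$ and $D_yQ_u$ are $O(\|p\|)$. On the same domain, the chain rule gives

$$\|D_pN_{k,u}\|_{C^1}\le C(1+k)\max_Ye^{-rk}\le C\rho^k. \tag{13}$$

**Including the derivative.** Fix $y\in Y$ and a label direction $\zeta$ with $\|\zeta\|\le1$. For a map $S(p,y)$, define its lift

$$\widehat S(p,v)=\big(S(p,y),\ D_pS(p,y)v+D_yS(p,y)\zeta\big).$$

Lifting preserves sums and, by the chain rule, compositions. It sends maps that are linear in $p$ to linear maps of $(p,v)$. Therefore (12) holds with hats, and (11) gives

$$\|\widehat B_1^{\,k}-\widehat P\|\le C\rho^k,\qquad \widehat P\widehat B_u=\widehat P.$$

The map $\widehat N_{k,u}$ vanishes at zero. The nonzero blocks of its Jacobian are $D_pN_{k,u}$ and the derivative of $D_pN_{k,u}$ in direction $(v,\zeta)$. By (13), it is $C\rho^k$-Lipschitz on the unit ball. Lemma 2 thus applies to $T_k=\widehat U_k$, with constants independent of $y$ and $\zeta$.

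Apply it to the points $\omega=(p,v)$ and $\omega'=(\widehat B_u+\widehat N_{k,u})(\omega)$. They satisfy $\|\omega'\|\le C\|\omega\|$ and $\widehat P(\omega'-\omega)=\widehat P\widehat N_{k,u}(\omega)=O(\rho^k)$. Consequently

$$\|\widehat U_{k+u}(\omega)-\widehat U_k(\omega)\|\le C(k+1)\rho^k$$

on a ball about zero that does not depend on $k,u,y,\zeta$. Taking first $\zeta=0$ and then $v=0$ shows that $\|U_{k+u}-U_k\|_{C^1}\le C(k+1)\rho^k$ on $\{\|p\|\le R_0\}\times Y$, for some $R_0>0$. Summing with $u=1$ proves the claim for $R=R_0$ at integer times. Taking $k=\lfloor t\rfloor$ and $u=t-k$ covers all other times.

**Larger amplitudes.** For every $l\in\mathbb T$,

$$U_{t+l}(p,y)=G_l\big(U_t(e^{-rl}p,y),\,y\big). \tag{14}$$

Given $R$, fix $l$ with $e^{-rl}R\le R_0$ on $Y$. Composition with the fixed $C^2$ map $G_l$ preserves $C^1$ convergence and its rate. □

### A.3 FROM THE RESCALED LIMIT TO THE RESPONSE

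*Proof of Theorem 1(i)–(ii).* Define

$$W_t(\beta,y)=F(U_t(e^\beta\xi,y)),\quad W(\beta,y)=F(U(e^\beta\xi,y)),\quad \Psi(\tau)=U(e^{r_0\tau}\xi,y_0),\quad \Phi=F\circ\Psi.$$

By Proposition 3, $W_t\to W$ locally in $C^1$ at rate $(1+t)\rho^t$. Letting $t\to\infty$ in (14) gives $\Psi(\tau+l)=G_l(\Psi(\tau),y_0)$. In particular, for the flow, $\Psi'=V(\Psi,y_0)$. Identity (8) reads

$$F_\epsilon(t;y)=W_t\big(r(y)t-L,\,y\big). \tag{15}$$

For (i), take $t=L/r_0+\tau$ and $y=y_0+z/L$. Taylor expansion of $r$ gives $r(y)t-L\to r_0(\tau+q^\top z)$ locally in $C^1$. Substitution in (15) proves (3) and its $z$-derivative. For the flow, the $\tau$-derivative of the prediction is $DF(\theta)V(\theta,y)$ at $\theta=G_t(\epsilon\xi,y)$. By (8), $\theta\to\Psi(\tau+q^\top z)$ locally uniformly, so this derivative converges to $\Phi'(\tau+q^\top z)$.

For (ii), differentiate (15) at $y_0$. Since $t\nabla r(y_0)=(L+r_0\tau)r_0q$,

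$$A_\epsilon=(L+r_0\tau)\,r_0\,\partial_\beta W_t(r_0\tau,y_0)\,q^\top+D_yW_t(r_0\tau,y_0).$$

Replacing $W_t$ by $W$ costs $O(L^2\rho^{L/r_0})$. This is $O(\epsilon^\alpha)$ if we choose $\rho_0<\rho<e^{-\alpha r_0}$. As $r_0\partial_\beta W(r_0\tau,y_0)=\Phi'(\tau)$, we obtain (4) with

$$K(\tau)=r_0\tau\,\Phi'(\tau)q^\top+D_yW(r_0\tau,y_0).\qquad\square$$

## B PROOF OF THE NOISE BOUNDARY

**The flow satisfies the hypotheses.** Loss descent gives $\|F_\epsilon(t;y)\|\le2\|y\|+\|F(\epsilon\xi)\|$, which implies (5). By (10) and Proposition 3, $U(0,y)=0$ and $D_pU(0,y)=P(y)$. Hence $e^{-r_0\tau}\Psi(\tau)\to P(y_0)\xi\ne0$ as $\tau\to-\infty$. The solution $\Psi$ is therefore nonconstant and, by uniqueness, never meets a stationary point. It follows that

$$\frac{d}{d\tau}\frac{\|\Phi(\tau)-y_0\|^2}{2n}=-\|\Psi'(\tau)\|^2<0,$$

so $\Phi'$ never vanishes. The rest of the argument is the same for both algorithms.

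*Proof of Theorem 1(iii).* Put $H_\epsilon(z)=F_\epsilon(t_\epsilon;y_0+z/L)$ and $\kappa=\sigma L$. For small $\epsilon$ and every $z\in\mathbb R^n$,

$$\|H_\epsilon(z)-H_\epsilon(0)\|\le C\|z\|e^{C\|z\|}. \tag{16}$$

For $\|z\|\le1$, this follows from the derivative convergence in (i). For $1\le\|z\|\le\delta L$, it follows from the first bound in (5). For $\|z\|>\delta L$, we have $t_\epsilon\le C\|z\|$, and it follows from the second.

Every sequence $\epsilon\to0$ has a subsequence along which $\tau_\epsilon\to\tau\in\mathcal I$ and $\kappa\to c\in[0,\infty]$. It suffices to treat such subsequences, showing in particular that $\mathcal E_\epsilon\to0$ exactly when $c=0$.

By (i), $H_\epsilon(z)\to\Phi(\tau+q^\top z)$ locally in $C^1$. Each fixed $z$ eventually satisfies $\|z\|\le\delta L$, and $q\ne0$, so (5) shows that $\Phi$ is bounded on $\mathbb R$. It is nonconstant because $\Phi'(\tau)\ne0$.

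Normalize the response and its linear forecast:

$$\Gamma_\epsilon=\frac{\Delta_\epsilon}{\kappa}=\int_0^1DH_\epsilon(u\kappa Z)Z\,du,\qquad \ell_\epsilon=DH_\epsilon(0)Z,\qquad \mathcal E_\epsilon=\frac{\|\Gamma_\epsilon-\ell_\epsilon\|_{L^2}}{\|\Gamma_\epsilon\|_{L^2}}.$$

The forecast $\ell_\epsilon$ converges in $L^2$ to the nonzero centered Gaussian vector $\ell=\Phi'(\tau)q^\top Z$.

**Finite $c$.** The integral formula gives the pointwise limit

$$\Gamma_\epsilon\longrightarrow\Gamma=\begin{cases}\ell,&c=0,\\ \{\Phi(\tau+cq^\top Z)-\Phi(\tau)\}/c,&c>0.\end{cases}$$

By (16), $\|\Gamma_\epsilon\|\le C\|Z\|e^{C\|Z\|}$. This bound is square integrable, so the convergence holds in $L^2$. For $c>0$ this gives (6), since $H_\epsilon(0)\to\Phi(\tau)$ and $\Phi$ is bounded and continuous.

The limit $\Gamma$ is nonzero in $L^2$, because $q^\top Z$ has full support and $\Phi'(\tau)\ne0$. Hence

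$$\mathcal E_\epsilon\longrightarrow\frac{\|\Gamma-\ell\|_{L^2}}{\|\Gamma\|_{L^2}}.$$

This limit is zero when $c=0$. It is positive when $c>0$, because $\Gamma$ is then bounded and $\ell$ is not.

**Infinite $c$.** Since $\sigma\to0$, each fixed value of $Z$ eventually satisfies $\|\sigma Z\|\le\delta$. By (5), $\Gamma_\epsilon\to0$ pointwise. If $\mathcal E_\epsilon\to0$, the triangle inequality would give

$$\|\Gamma_\epsilon-\ell_\epsilon\|_{L^2}\le\frac{\mathcal E_\epsilon}{1-\mathcal E_\epsilon}\,\|\ell_\epsilon\|_{L^2}\longrightarrow0.$$

Then $\Gamma_\epsilon\to\ell\ne0$ in $L^2$, which contradicts the pointwise limit. □
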